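# Divide, Interact, Stall: A Quadratic Burn-In Lower Bound for Two-System MALA on Nearly Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-system paradigm of Chok, Lee, Paulin and Vasil, an ensemble is split into two halves of $N$ particles, each preconditioned by the covariance of the other. We show that keeping the split fixed can make burn-in exponentially longer. We study the memoryless two-system Metropolis-adjusted Langevin algorithm (MALA) in a fixed dimension $d\ge2$, started from an ensemble of spread $R$. The target is a standard Gaussian whose log-density may be perturbed by a Lipschitz function. The covariance part of each proposal is scaled to have norm in a fixed compact subinterval of $(0,1)$, and any added ridge is at most $R^{-2}$.

Under every such step-size rule, and from every start whose two covariances do not commute, both halves keep a variance of order $R^2$ for order $R^2$ iterations, with any prescribed probability below one. For the cap-then-ridge rule of Chok et al. and independent initial particles with a density and a non-scalar covariance, the constants do not depend on $N$. For an isotropic Gaussian start with $R^2\gg N$, the variance stalls at order exactly $R^2N^{-\gamma}$, for an explicit $\gamma<1/2$.

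Redrawing the split at every sweep keeps the target invariant and brings the second moment down to a constant in $O(\log R)$ sweeps. We prove this for scaled steps at most $1/3$, centered nondegenerate initial laws with four moments, and $N\gtrsim\log^2R$.

## 1 Introduction

Ensemble samplers are meant to discover the scale of a target unaided, so they are often started from a cloud much wider than the target. If the cloud has radius $R$ and each step removes a fixed fraction of its spread, burn-in takes order $\log R$ steps. The covariance of an ensemble does contract at this rate when it serves, suitably scaled, as its own preconditioner (Remark 7).

Such self-interaction spoils exactness. Chok et al. (2025) restore it by letting two halves of the ensemble take turns, each using the covariance of the other. They also show that, in continuous time, two systems with the same initial law follow the one-system mean-field equation, with propagation of chaos on bounded time intervals. One might hope to strengthen this into a guarantee that their Coupled MALA burns in about as fast as the one-system sampler. We prove that no such guarantee exists.

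The obstruction is an instability. Suppose the first half is slightly longer than the second in some direction. The second half then takes larger steps in that direction and contracts faster along it. This in turn shortens the steps of the first half in the same direction. The two covariances end up on nearly orthogonal subspaces, and each half can move quickly only where it has already converged. We call this *polarization*.

For Gaussian targets with a Lipschitz perturbation, in fixed dimension $d\ge2$, our contributions are as follows.

- **A polarization criterion.** Without noise, non-commuting covariances always polarize, for all step sizes in a fixed stable window. With a constant step, so do two equal covariances that are positive definite and non-scalar (Proposition 2).
- **A lower bound for every step-size rule in that window.** From a non-commuting start of spread $R$, burn-in takes at least order $\min(R^2,1/\eta)$ iterations, where $\eta$ is the size of the ridge (Theorem 4).
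- **A lower bound for every ensemble size.** For Coupled MALA with a stable cap and independent, anisotropic initial particles, the bound is uniform in $N$. For an isotropic Gaussian start with $R^2\gg N$ and $\eta\le R^{-2}$, we find the exact order of the variance at which the ensemble stalls (Theorem 5).
- **An exponential separation between two exact samplers.** Under the conditions listed in the abstract, redrawing the split reduces the time to reach a bounded second moment from at least order $R^2$ to $O(\log R)$ (Theorem 6).

**Paper overview.** Section 2 reviews earlier work, and Section 3 sets up the samplers. Section 4 describes polarization and its persistence under noise and rejections. Section 5 gives the burn-in theorems. The longer proofs are in Appendix A.

*Notation*: We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $[A,B]=AB-BA$. Angle brackets $\langle\cdot\rangle$ denote an average over particles. For a nonzero $A\succeq0$, we set $\hat A=A/\operatorname{tr}A$. Positive constants $c,C$ may change from line to line.

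## 2 Related Work

**Split ensembles.** Affine invariant ensemble sampling is due to Goodman and Weare (2010). Updating groups of particles in turn appears in Foreman-Mackey et al. (2013), Leimkuhler et al. (2018) and Chen (2025). Reshuffling the groups is not a new idea. It is an option in version 3 of `emcee`, and it is used by Hoffman and Sountsov (2022), who also set step sizes from a largest eigenvalue. Theorems 5 and 6 give a reason to reshuffle.

**Convergence of ensemble Langevin methods.** The closest results concern the corrected one-system dynamics of Garbuno-Inigo et al. (2020). Tan and Chen (2026a) prove geometric ergodicity for these dynamics and for tamed discretizations. They also show that untamed Euler schemes, including the leave-one-out scheme, can diverge. Tan and Chen (2026b) bound mean-field warm-up times and, in the Gaussian case, prove propagation of chaos uniformly in time. The failure found here occurs with stable steps and an exact Metropolis correction, and it survives as $N\to\infty$. We know of no earlier burn-in lower bound for two-system Langevin samplers.

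**Matrix factorization.** Without noise or scaling, the two covariances follow $\dot A=\dot B=-(AB+BA)$ in continuous time, so $A-B$ is conserved. This is the balancedness law of matrix factorization (Arora et al., 2018; Du et al., 2018), and it suggested our results. Unequal scalings, alternation and rejections all break that law, so the proofs use a monotone overlap and a commutator identity instead. One step adapts the finite-length argument based on the Łojasiewicz inequality (Absil et al., 2005).

## 3 Background

### 3.1 Targets and Proposals

**Assumption 1.** The dimension is $d\ge2$, and $\rho\propto e^{-V}$ with $V(x)=\frac12|x|^2+W(x)$, where $W\in C^1$ and $|\nabla W|\le\Lambda$.

A MALA step with matrix $H\succeq0$ proposes $y=x-H\nabla V(x)+\sqrt{2H}\,\xi$, with $\xi\sim\mathcal N(0,I)$. It accepts with probability $\min(1,e^\ell)$, where $p=\nabla V(x)$, $p'=\nabla V(y)$ and

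$$\ell=V(x)-V(y)+\tfrac12(p+p')^\top(y-x)+\tfrac14\big(p^\top Hp-p'^\top Hp'\big).$$

The next lemma is all that we use about the accept–reject step.

**Lemma 1.** *Let Assumption 1 hold and $0\preceq H\preceq I$. Put $z=|\xi|+\Lambda$ and $u=H^{1/2}x$, and let $w\in\{0,1\}$ indicate acceptance. The new state $x^+$ satisfies*

$$x^+=x+wH^{1/2}(b-u)=(I-H)x+e,\qquad |b|\le\sqrt2\,z,\quad|e|\le14z,\tag{1}$$

$$|x^+|^2\le|x|^2-w|u|^2+2z^2.\tag{2}$$

*Proof.* The first identity holds with $b=\sqrt2\,\xi-H^{1/2}\nabla W(x)$. It gives

$$|x^+|^2\le|x|^2+w\big(2u^\top(b-u)+|b-u|^2\big)=|x|^2+w(|b|^2-|u|^2),$$

which implies (2).

On acceptance $e=H^{1/2}b$, and on rejection $e=Hx$. It remains to bound $|Hx|$ on rejection. The quadratic part of $V$ cancels from the first three terms of $\ell$, so their sum is at least $-2\Lambda(|Hp|+\sqrt2|\xi|)$. Moreover $p'=(I-H)p+q$ with $|q|\le2z$, so

$$p^\top Hp-p'^\top Hp'\ge|Hp|^2-4z|Hp|-4z^2.$$

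Since $\Lambda|\xi|\le z^2/4$, we obtain $4\ell\ge|Hp|^2-12z|Hp|-7z^2$. A rejection therefore forces $|Hp|\le13z$, and hence $|Hx|\le14z$. ∎

### 3.2 Two-System Samplers

Let $\mathbf X_0,\mathbf X_1$ be the initial subsystems, each with $N\ge2$ particles. At iteration $j\ge1$, every particle of $\mathbf X_{j-1}$ takes an independent MALA step with matrix $H_j$, which produces $\mathbf X_{j+1}$. Even indices thus describe one subsystem and odd indices the other. Two iterations form a *sweep*.

For $\mathbf X_j$, define the mean $m_j=\langle x\rangle$, the second moment $s_j=\langle|x|^2\rangle$, and the covariance $A_j=U_jU_j^\top$. Here $U_j$ has columns $(x^i-m_j)/\sqrt N$.

**Assumption 2.** There are constants $0<\theta_-\le\theta_+<1$ and $0\le\eta\le1-\theta_+$ such that

$$H_j=\theta_j\frac{A_j}{\|A_j\|}+\Xi_j,\qquad\theta_-\le\theta_j\le\theta_+,\qquad0\preceq\Xi_j\preceq\eta I.$$

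The choices of $\theta_j$ and $\Xi_j$ may be random and may depend on the whole history. We read $A_j/\|A_j\|$ as zero if $A_j=0$.

Small enough multiples of the operator-norm, trace and Frobenius scalings all fit this assumption. A target with a general quadratic part reduces to Assumption 1 by whitening, and Assumption 2 is then imposed in whitened coordinates.

*Coupled MALA* (Chok et al., 2025, Algorithm 1) has a step size $h$, a cap $K$ and a ridge $\varepsilon<K$. Its cap-then-ridge rule is

$$H_j=h\varepsilon I+h\min\Big\{1,\frac{K-\varepsilon}{\|C_j\|}\Big\}C_j,\qquad C_j=\frac{N}{N-1}A_j.$$

We always take $hK<1$. Whenever $\|A_j\|\ge K$, this rule has the form in Assumption 2, with

$$\theta_j=\theta:=h(K-\varepsilon),\qquad\Xi_j=\eta I,\qquad\eta=h\varepsilon.$$

We may therefore analyze the scheme of Assumption 2 and check afterwards that the covariances stayed large enough for the two schemes to coincide.

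Let $\zeta_j=\langle z^2\rangle$ be the average of $z^2$ at iteration $j$, so that $\mathbb E\zeta_j\le2(d+\Lambda^2)$. Lemma 1 gives

$$U_{j+1}=G_jU_{j-1}+E_j,\qquad G_j=I-\theta_j\frac{A_j}{\|A_j\|},\qquad|E_j|\le14\sqrt{\zeta_j}+\eta|U_{j-1}|.\tag{3}$$

## 4 Polarization of the Two Systems

### 4.1 The Noiseless Dynamics

Dropping $E_j$ from (3) gives the *noiseless orbit*

$$\bar A_{j+1}=\bar G_j\bar A_{j-1}\bar G_j,\qquad\bar G_j=I-\theta_j\bar A_j/\|\bar A_j\|,$$

started from nonzero $\bar A_0,\bar A_1\succeq0$. We measure the *overlap* of the two systems by

$$\phi_j=\frac{\operatorname{tr}(A_{j-1}A_j)}{\operatorname{tr}A_{j-1}\operatorname{tr}A_j}\in[0,1],$$

and write $\bar\phi_j$ for its noiseless counterpart. The overlap is $1/d$ if either covariance is scalar. It is zero exactly when their ranges are orthogonal.

**Proposition 2 (Polarization).** *For every sequence $\theta_j\in[\theta_-,\theta_+]$, the overlap $\bar\phi_j$ is nonincreasing, and the following statements hold.*

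*(a) If $\bar\phi_1\le1/d-\omega$ with $\omega>0$, then $\bar\phi_j\to0$, at a rate depending only on $d,\theta_\pm,\omega$.*

*(b) If $[\bar A_0,\bar A_1]\ne0$, then $\bar\phi_j<1/d$ for some $j$.*

*(c) If $\theta_j$ is constant and $\bar A_0=\bar A_1$ is positive definite and non-scalar, then $\bar\phi_j<1/d$ for some $j$.*

The proof is in Appendix A.1. Part (c) shows that sampling fluctuations are not needed to break the symmetry between the systems. The order of the updates is enough.

### 4.2 Persistence under Noise and Rejections

The error in (3) has size one, so it could conceivably undo an ensemble of radius $R$ in order $R$ iterations. The next result shows that order $R^2$ iterations are needed. It holds path by path.

Let $a_j=\operatorname{tr}A_0$ for even $j$ and $a_j=\operatorname{tr}A_1$ for odd $j$. Assume both are positive, and put

$$\epsilon_j=\frac{\zeta_j}{\min(a_0,a_1)}+\eta.$$

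**Proposition 3 (Stalling).** *Let Assumptions 1 and 2 hold. For $\omega>0$, $J\ge1$ and $\kappa\ge1$, there is a constant $c=c(d,\theta_\pm,\omega,J,\kappa)>0$ with the following property. Suppose that $s_0\le\kappa a_0$ and $s_1\le\kappa a_1$. Suppose also that the noiseless orbit with the same initial covariances and the same $\theta_j$ has $\bar\phi_J\le1/d-\omega$. If $\sum_{j\le T}\epsilon_j\le c$, then*

$$c\,a_j\le\operatorname{tr}A_j\le(\kappa+1)a_j\qquad\text{for all }j\le T+1.$$

The proof is in Appendix A.2. The constant does not depend on $N$.

## 5 Burn-In of Two-System Samplers

Under $\rho^{\otimes2N}$, the trace of either covariance has mean at most $\int|x|^2\,d\rho$. If $\operatorname{tr}A_j\ge L$ with probability $1-\delta$, the law of the ensemble is therefore at total variation distance at least $1-\delta-L^{-1}\int|x|^2\,d\rho$ from $\rho^{\otimes2N}$. Each lower bound below is thus also a bound on the mixing time.

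### 5.1 Arbitrary Step-Size Rules

**Theorem 4.** *Let Assumptions 1 and 2 hold. Let $\mathcal K$ be a compact set of pairs $(\mathbf x_0,\mathbf x_1)$ of $N$-point configurations whose covariances do not commute. There is a constant $c=c(\mathcal K,d,\Lambda,\theta_\pm)>0$ such that, for all $(\mathbf x_0,\mathbf x_1)\in\mathcal K$, $R>0$ and $T\ge1$, the chain started from $(R\mathbf x_0,R\mathbf x_1)$ satisfies*

$$\mathbb P\big(cR^2\le\operatorname{tr}A_j\le R^2/c\ \text{ for all }j\le T\big)\ \ge\ 1-\frac{T(R^{-2}+\eta)}{c}.$$

*Proof.* The functions $\bar\phi_j$ do not depend on $R$ and are continuous on the compact space $\mathcal K\times[\theta_-,\theta_+]^{\mathbb N}$. By Proposition 2(b), the increasing open sets $\{\bar\phi_j<1/d\}$ cover this space. Hence $\bar\phi_J\le1/d-\omega$ throughout it, for some $J$ and $\omega>0$.

Compactness also bounds $s_i/a_i$ from above, and $a_i/R^2$ from both sides, for $i=0,1$. Since $\mathbb E\sum_{j\le T}\epsilon_j\le CT(R^{-2}+\eta)$, the result follows from Markov's inequality and Proposition 3. ∎

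The commutator is a nonzero polynomial in the particle positions, as two rank-one covariances along $e_1$ and $e_1+e_2$ show. The non-commutation hypothesis therefore holds for Lebesgue-almost every configuration, whatever the value of $N\ge2$.

### 5.2 Arbitrary Ensemble Sizes

For $\theta\in(0,1)$, define

$$\mu=\frac{\theta+\sqrt{\theta^2+(1-\theta)^2}}{1-\theta},\qquad\gamma=\frac{\log\frac1{1-\theta}}{2\log\mu}.$$

Since $\mu>1/(1-\theta)$, we have $0<\gamma<1/2$. Also $\gamma\to1/2$ as $\theta\to0$.

**Theorem 5.** *Let Assumption 1 hold and $\delta\in(0,1)$. Run Coupled MALA with $hK<1$ from $2N$ particles, each equal to $R$ times an independent draw from a law $\nu$. The constants $c,C$ below depend only on $d,\Lambda,\theta,K,\nu,\delta$, and the statements hold for every $N\ge2$.*

*(a) Suppose that $\nu$ has a density, a finite second moment and a non-scalar covariance. If $R\ge C$, then with probability at least $1-\delta$,*

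$$\operatorname{tr}A_j\ge cR^2\qquad\text{for all }j\le c\min(R^2,1/\eta).$$

*(b) Suppose that $\nu=\mathcal N(0,I)$, $R^2\ge CN$ and $\eta\le R^{-2}$. With probability at least $1-\delta$,*

$$\operatorname{tr}A_j\ge cR^2N^{-\gamma}\qquad\text{for all }j\le cR^2N^{-\gamma},$$

*and $\operatorname{tr}A_j\le CR^2N^{-\gamma}$ for all $j$ in this range with $j\ge\log N/(2\log\mu)$.*

*Proof of (a).* The covariance $\Sigma$ of $\nu$ is positive definite. By Proposition 2(c) and continuity, there are $J$ and $\omega>0$ such that $\bar\phi_J\le1/d-\omega$ for all starts in a neighborhood of $(\Sigma,\Sigma)$.

For $N\ge N_0$, the law of large numbers gives an event of probability at least $1-\delta/2$ on which $R^{-2}(A_0,A_1)$ lies in this neighborhood and $s_0,s_1\le CR^2$. Proposition 3 and Markov's inequality then give the claim, with constants independent of $N$.

For each of the finitely many $N<N_0$, apply Theorem 4 to a compact set of non-commuting configurations that has probability at least $1-\delta/2$. In both cases, $R\ge C$ ensures that $\|A_j\|\ge K$ throughout. ∎

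Part (b) is proved in Appendix A.3. It describes a very favorable start, since the initial covariances are already nearly ideal preconditioners. The ensemble destroys them within $O(\log N)$ iterations. Logarithmic burn-in from this start would require $N$ to be at least of order $R^2$.

### 5.3 Redrawing the Split

*Reshuffled MALA* draws a uniformly random ordered partition of the $2N$ particles into two halves before each sweep, and then performs one sweep of Coupled MALA. For each fixed partition, the sweep preserves $\rho^{\otimes2N}$ (Chok et al., 2025, Appendix A.4). The partition is independent of the state, so Reshuffled MALA preserves it too. It uses no extra gradient evaluations.

**Theorem 6.** *Let Assumption 1 hold, with $hK<1$, $\theta\le1/3$ and $\delta\in(0,1)$. Let $\nu$ be centered, with a finite fourth moment and a positive definite covariance. Start Reshuffled MALA as in Theorem 5. There is a constant $C=C(d,\Lambda,\theta,K,\nu,\delta)$ with the following property. If*

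$$R\ge C,\qquad N\ge C\log^2R,\qquad\eta\le R^{-2},$$

*then with probability at least $1-\delta$ the whole ensemble reaches $\langle|x|^2\rangle\le C$ within $\log R/\log\frac1{1-\theta}$ sweeps.*

The proof is in Appendix A.4. For a centered anisotropic Gaussian $\nu$, Theorems 5(a) and 6 apply to the same target, start and tuning. The exponential gap between them is due to the fixed split alone.

**Remark 7 (One system).** Suppose that a single ensemble uses its own covariance in the cap-then-ridge rule, with $\theta\le1/3$. The function $t(1-\theta t^2)$ increases on $[0,1]$, so Lemma 1 gives

$$\|A^+\|^{1/2}\le(1-\theta)\|A\|^{1/2}+14\sqrt\zeta$$

whenever $\|A\|\ge K$. The covariance of this inexact sampler therefore reaches constant size in $O(\log R)$ steps, for every $N$.

## 6 Conclusion

A fixed split gives exact invariance, but it also makes the common shape of the two halves unstable during burn-in. In the setting studied here, no step-size rule in the stable window removes the resulting $R^2$ delay. From an anisotropic start, no number of particles does either. Redrawing the split removes it with polylogarithmically many particles, under the conditions of Theorem 6. These results are consistent with the limit theorems of Chok et al., which concern continuous time and bounded horizons.

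The constants depend on the dimension, and we do not prove a matching upper bound on the time to leave the polarized state. Theorem 6 controls the second moment rather than total variation. We do not treat $hK\ge1$, schedules that freeze one subsystem, running covariance averages, or the kinetic samplers on which most experiments of Chok et al. are based.

## Appendix A. Detailed Proofs

### A.1 Polarization

In this subsection all orbits are noiseless, and we drop the bars. For $A,B\succeq0$ of trace one, put $\phi=\operatorname{tr}(AB)$ and

$$v(A,B)=|(B-\phi I)A^{1/2}|^2=\min_{t\in\mathbb R}|(B-tI)A^{1/2}|^2\le1.$$

Along an orbit, put $v_j=v(\hat A_{j-1},\hat A_j)$ and $\mathcal V_j=v_j+v(\hat A_j,\hat A_{j-1})$.

**Lemma 8 (Descent).** *We have $\phi_{j+1}\le\phi_j$ and $\phi_j-\phi_{j+2}\ge c\,\mathcal V_j$, with $c=c(d,\theta_\pm)$.*

*Proof.* Write $A=\hat A_{j-1}$, $B=\hat A_j$ and $A'=\hat A_{j+1}=G_jAG_j/Z_j$. Here $G_j=I-tB$ with $t=\theta_j/\|B\|\in[\theta_-,d]$.

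Take an orthonormal eigenbasis $(e_i)$ of $B$, and let $Y$ equal the $i$th eigenvalue with probability $e_i^\top Ae_i$. Then $Y$ has mean $\phi_j$ and variance $v_j$, and

$$Z_j=\mathbb E(1-tY)^2=(1-t\phi_j)^2+t^2v_j\in[(1-\theta_j)^2,1].\tag{4}$$

The derivative of $(1-ty)^2$ is at most $-2t(1-\theta_+)$ on $[0,\|B\|]$. Hence

$$\phi_j-\phi_{j+1}=-\operatorname{Cov}\big(Y,(1-tY)^2\big)/Z_j\ge2\theta_-(1-\theta_+)v_j.$$

Next,

$$G_jA^{1/2}=(1-t\phi_j)A^{1/2}-t(B-\phi_jI)A^{1/2}.$$

The first term has norm at least $1-\theta_+$, and the second has norm at most $d\sqrt{v_j}$. Normalizing gives $|A'-A|\le C\sqrt{v_j}$. The variational formula for $v$ now yields

$$\sqrt{v(B,A)}\le\sqrt{v(B,A')}+|A'-A|\le\sqrt{v_{j+1}}+C\sqrt{v_j}.$$

Thus $\mathcal V_j\le C(v_j+v_{j+1})\le C(\phi_j-\phi_{j+2})$. ∎

**Lemma 9 (Nearly critical pairs).** *Let $A,B\succeq0$ have trace one, with $\phi\ge\phi_*>0$, and put $\mathcal V=v(A,B)+v(B,A)$. There are an orthogonal projection $\Pi$ and a constant $C=C(\phi_*)$ such that*

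$$|A-\phi\Pi|+|B-\phi\Pi|\le C\sqrt{\mathcal V},\qquad D(\phi):=\min_{1\le k\le d}|\phi-1/k|\le C\mathcal V.$$

*Proof.* Let $\Pi$ be the spectral projection of $B$ for $[\phi/2,1]$. Let $k$ be its rank, and put $\Pi^\perp=I-\Pi$. Then

$$v(A,B)\ge\tfrac14\phi^2|\Pi^\perp A^{1/2}|^2,\qquad v(B,A)\ge\tfrac12\phi\,|(A-\phi I)\Pi|^2.$$

Since $A-\phi\Pi=(A-\phi I)\Pi+A\Pi^\perp$, it follows that $|A-\phi\Pi|\le C\sqrt{\mathcal V}$. Both

$$\phi(B-\phi I)\Pi=(B-\phi I)A-(B-\phi I)(A-\phi\Pi)$$

and

$$\phi B^{1/2}\Pi^\perp=B^{1/2}(A-\phi\Pi)-B^{1/2}(A-\phi I)$$

therefore have norm at most $C\sqrt{\mathcal V}$. This gives $|B-\phi\Pi|\le C\sqrt{\mathcal V}$ and $\operatorname{tr}(\Pi^\perp(A+B))\le C\mathcal V$. Finally,

$$\operatorname{tr}\big((A-\phi\Pi)(B-\phi\Pi)\big)=\phi(k\phi-1)+\phi\operatorname{tr}\big(\Pi^\perp(A+B)\big),$$

so $|k\phi-1|\le C\mathcal V$. For $k\ge1$ this bounds $D(\phi)$. For $k=0$ it gives $C\mathcal V\ge1\ge D(\phi)$. ∎

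*Proof of Proposition 2.* Monotonicity is part of Lemma 8.

(a) For every $j$ we have $D(\phi_j)\ge\omega$. Fix $\phi_*>0$. While $\phi_j\ge\phi_*$, Lemmas 8 and 9 give $\phi_j-\phi_{j+2}\ge c(d,\theta_\pm,\phi_*)\,\omega$. This can happen only a bounded number of times.

(b) Suppose that $\phi_j\ge1/d$ for all $j$, and put $\Delta_j=\phi_j-\phi_{j+2}$. The two lemmas give $D(\phi_j)\le C\mathcal V_j\le C\Delta_j$. Hence $D\le C\Delta_j$ on all of $[\phi_{j+2},\phi_j]$, and

$$\sum_j\sqrt{\mathcal V_j}\le C\sum_j\sqrt{\Delta_j}\le C\sum_j\int_{\phi_{j+2}}^{\phi_j}\frac{ds}{\sqrt{D(s)}}\le2C\int_0^1\frac{ds}{\sqrt{D(s)}}<\infty.$$

Lemma 9 also gives $\|\hat A_j\|-\phi_j\le C\sqrt{\mathcal V_j}$. By (4), the numbers $q_j=(1-\theta_j)^2/Z_j$ then satisfy $1\le1/q_j\le1+C\sqrt{\mathcal V_j}$. Consequently $q_\infty:=\prod_jq_j>0$.

The matrix $G_j$ commutes with $\hat A_j$, which gives the identity

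$$[\hat A_{j+1},\hat A_j]=Z_j^{-1}G_j[\hat A_{j-1},\hat A_j]G_j.$$

Since $G_j\succeq(1-\theta_j)I$, we obtain $|[\hat A_{j-1},\hat A_j]|\ge q_\infty|[\hat A_0,\hat A_1]|$ for all $j$. On the other hand,

$$|[\hat A_{j-1},\hat A_j]|=|[\hat A_{j-1},\hat A_j-\phi_jI]|\le2\sqrt{v_j}\to0.$$

Thus $A_0$ and $A_1$ commute, which proves (b).

(c) Suppose again that $\phi_j\ge1/d$ for all $j$. The same product gives $\lambda_{\min}(\hat A_j)\ge q_\infty\lambda_{\min}(\hat A_0)>0$. The projection in Lemma 9 is therefore eventually $I$, and $\hat A_j\to I/d$. We show that this is impossible.

All the $A_j$ are diagonal in one basis. Write their entries as $\lambda_j^1,\dots,\lambda_j^d$, with $\lambda_0^1=\|A_0\|$. For a fixed $i$, the ratio $p_j=\log(\lambda_j^1/\lambda_j^i)$ obeys

$$p_{j+1}=p_{j-1}-2\log\frac{1-\theta\lambda_j^i/\|A_j\|}{1-\theta\lambda_j^1/\|A_j\|},$$

and the last logarithm has the sign of $p_j$. If $p_{j-1}\ge0>p_j$ for some $i$ and $j$, induction gives $p_{j+2k}\le p_j<0$ for all $k$. This contradicts $\hat A_j\to I/d$.

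All these ratios are therefore nonnegative at all times, so $\|A_j\|=\lambda_j^1$. The recursion becomes

$$p_{j+1}=p_{j-1}-f(p_j),\qquad f(p)=2\log\frac{1-\theta e^{-p}}{1-\theta},$$

where $f$ is strictly increasing and $f(0)=0$. Choose $i$ with $p_0=p_1>0$, and put $g_k=p_{2k+1}-p_{2k}$. Then $g_0=0$ and

$$g_{k+1}=g_k+f(p_{2k+1})-f(p_{2k+2}).$$

If $g_k\ge0$, then $p_{2k+2}\le p_{2k}\le p_{2k+1}$, so $g_{k+1}\ge g_k$. The inequality is strict for $k=0$. Hence $p_{2k+1}\ge g_1>0$ for all $k\ge1$, which is again a contradiction. ∎

### A.2 Stalling

If $s_i\le\kappa a_i$ for $i=0,1$ and $\sum_{j\le T}\epsilon_j\le1/2$, then (2) gives

$$\operatorname{tr}A_j\le s_j\le(\kappa+1)a_j\qquad(j\le T+1).\tag{5}$$

**Lemma 10 (The polarized state persists).** *For each $\kappa\ge1$ there is $\sigma(\kappa)>0$, depending also on $d$ and $\theta_-$, with the following property. If $s_i\le\kappa a_i$ for $i=0,1$, and*

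$$\phi_1+\sum_{j\le T}\epsilon_j\le\sigma(\kappa),$$

*then $\|A_j\|\ge a_j/(2d)$ for all $j\le T+1$.*

*Proof.* Write $\sigma=\sigma(\kappa)\le1/2$. Constants depend on $d,\theta_-,\kappa$. By (3) and (5), $|E_j|^2\le Ca_{j-1}\epsilon_j$.

We prove by induction that $\operatorname{tr}A_j^2\ge a_j^2/(2d)$, which implies the stated bound. Initially $\operatorname{tr}A_i^2\ge a_i^2/d$ for $i=0,1$. Assume the claim for all indices up to some $n\le T$, and let $1\le j\le n$ below.

*Step 1: dissipation of the overlap.* Put

$$f_j=\operatorname{tr}(A_{j-1}A_j),\qquad g_j=\frac{|A_jU_{j-1}|^2}{a_j^2a_{j-1}}.$$

Expand $f_{j+1}=|A_j^{1/2}(G_jU_{j-1}+E_j)|^2$ and use $A_jG_j^2\preceq A_jG_j$. This gives

$$f_{j+1}\le f_j-\frac{\theta_j}{\|A_j\|}|A_jU_{j-1}|^2+2|A_jU_{j-1}||E_j|+\|A_j\||E_j|^2.$$

Young's inequality and (5) turn this into $(f_{j+1}-f_j)/(a_0a_1)\le-cg_j+C\epsilon_j$. Since $f_1=a_0a_1\phi_1$ and $f_{n+1}\ge0$,

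$$\sum_{j\le n}g_j\le C\sigma.$$

*Step 2: steps along the long directions are small.* For $j\ge2$, the contraction $G_{j-1}$ commutes with $A_{j-1}$. Hence

$$|A_{j-1}U_j|^2\le2|A_{j-1}U_{j-2}|^2+2\|A_{j-1}\|^2|E_{j-1}|^2\le Ca_{j-1}^2a_j(g_{j-1}+\epsilon_{j-1}).$$

For $j=1$, we have $|A_0U_1|^2\le a_0^2a_1\phi_1$. Also,

$$\operatorname{tr}(H_jA_{j-1}^3)\le\frac{\|A_{j-1}\|}{\|A_j\|}|A_{j-1}U_j|^2+\eta\operatorname{tr}A_{j-1}^3.$$

The induction hypothesis bounds $\|A_j\|$ from below, so

$$\sum_{j\le n}\frac{\operatorname{tr}(H_jA_{j-1}^3)}{a_{j-1}^3}\le C\sigma.\tag{6}$$

*Step 3: the long directions survive.* Put $A=A_{j-1}$, $U=U_{j-1}$ and $\Delta=U_{j+1}-U$. Convexity of $A\mapsto\operatorname{tr}A^2$ and $\Delta\Delta^\top\succeq0$ give

$$\operatorname{tr}A_{j+1}^2-\operatorname{tr}A^2\ge4\operatorname{tr}(U^\top A\Delta)=4\big\langle(x-m_{j-1})^\top A(x^+-x)\big\rangle.$$

By (1) and the Cauchy–Schwarz inequality, the right side is at least

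$$-4\operatorname{tr}(H_jA^3)^{1/2}\,\big\langle w|b-u|^2\big\rangle^{1/2}.$$

Now sum over those $j\le n$ that have the parity of $n$. Along these iterations (2) telescopes, giving $\sum\langle w|u|^2\rangle\le(\kappa+1)a_{n+1}$. Hence $\sum\langle w|b-u|^2\rangle\le Ca_{n+1}$. A second use of Cauchy–Schwarz, together with (6), yields

$$\operatorname{tr}A_{n+1}^2\ge a_{n+1}^2\big(1/d-C\sqrt\sigma\big).$$

A small enough $\sigma$ closes the induction. ∎

This proof uses only (1)–(3). It therefore also applies to noiseless orbits, realized by centered particles with $w=1$, $b=e=0$, $\zeta_j=\eta=0$ and $\kappa=1$.

*Proof of Proposition 3.* The upper bound is (5). For the lower bound, we first control the noiseless orbit for all time.

By Proposition 2(a), $\bar\phi_{J_0}\le\sigma(1)$ for some $J_0=J_0(d,\theta_\pm,\omega,J)$. Before that time, each update multiplies the trace by at least $(1-\theta_+)^2$. After it, Lemma 10 applies. Thus there is $c_0>0$ with

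$$c_0a_j\le\operatorname{tr}\bar A_j\le a_j\qquad\text{for all }j.$$

Put $\kappa'=2(\kappa+1)/c_0$. Use Proposition 2(a) again to choose $J_1$, depending only on $d,\theta_\pm,\omega,J,\kappa$, such that $\bar\phi_{J_1}\le\sigma(\kappa')/4$.

We next compare the two orbits up to time $J_1$. Let $\bar U_j$ solve (3) without errors, from the same initial data. Divide both $U_j$ and $\bar U_j$ by $\sqrt{a_j}$, which does not change $G_j$ or $\bar G_j$. The map

$$(U,U')\mapsto\big(I-\theta U'U'^\top/\|U'U'^\top\|\big)U$$

is Lipschitz on $\{|U|\le2,\ \sqrt{c_0}/2\le|U'|\le2\}$, uniformly in $N$ and $\theta\le1$. The rescaled errors are at most $C\sqrt{\epsilon_j}$. By induction, if $\epsilon:=\sum_{j\le T}\epsilon_j$ is small enough, then

$$|U_j-\bar U_j|\le C\sqrt{\epsilon\,a_j}\qquad\text{for }j\le\min(J_1,T+1).$$

For small $\epsilon$, we obtain $\operatorname{tr}A_j\ge c_0a_j/2$ in this range. If $T+1\le J_1$, we are done.

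Otherwise $\phi_{J_1}\le\sigma(\kappa')/2$, and (5) gives $s_j\le\kappa'\operatorname{tr}A_j$ for $j=J_1-1,J_1$. Restart the chain from $(\mathbf X_{J_1-1},\mathbf X_{J_1})$. This multiplies each $\epsilon_j$ by at most $2/c_0$. For small $\epsilon$, Lemma 10 with $\kappa'$ then gives $\operatorname{tr}A_j\ge c_0a_j/(4d)$ up to time $T+1$. ∎

### A.3 Isotropic Starts

Write $A=d^{-1}(\operatorname{tr}A)(I+P(A))$, so that $P(A)$ has trace zero. Put

$$P_j=P(A_j),\qquad\beta=\frac{2\theta}{1-\theta},\qquad\tau_j=14\sqrt{\zeta_j/\operatorname{tr}A_{j-1}}+\eta.$$

**Lemma 11 (Linearization).** *Let $\theta_j=\theta$. If $\alpha_j:=|P_{j-1}|+|P_j|+\tau_j$ is small enough, then*

$$P_{j+1}=P_{j-1}-\beta P_j+O\big(|P_{j-1}|^2+|P_j|^2+\tau_j\big),$$

$$\frac{\operatorname{tr}A_{j+1}}{\operatorname{tr}A_{j-1}}=(1-\theta)^2(1+O(\alpha_j)),\qquad\frac{s_{j+1}}{s_{j-1}}\le(1-\theta)^2(1+O(\alpha_j)).$$

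*The constants depend only on $d$ and $\theta$.*

*Proof.* We have $A_j/\|A_j\|=(I+P_j)/(1+\lambda_{\max}(P_j))$. Therefore

$$G_j=g\big(I-\tfrac12\beta P_j+O(|P_j|^2)\big)$$

for a scalar $g=1-\theta+O(|P_j|)$. By (3), $|A_{j+1}-G_jA_{j-1}G_j|\le3\tau_j\operatorname{tr}A_{j-1}$. Expanding the product proves the first two claims. The third follows from (1), because $0\preceq I-H_j\preceq G_j$ and $\langle|e|^2\rangle^{1/2}\le\tau_j\sqrt{s_{j-1}}$. ∎

*Proof of Theorem 5(b).* Any bounded range of $N$ is covered by Theorem 4, as in part (a). We may therefore take $N$ large.

The matrices $Q_j=(-1)^jP_j$ approximately obey $Q_{j+1}=Q_{j-1}+\beta Q_j$, whose characteristic roots are $\mu$ and $-1/\mu$. The exact solution with the same initial data is

$$L_j=\mu^jZ+(-\mu)^{-j}Z',\qquad Z=\frac{Q_1+Q_0/\mu}{\mu+1/\mu},\qquad Z'=Q_0-Z.$$

By the central limit theorem, $\sqrt N(P_0,P_1)$ converges to a pair of independent, nondegenerate Gaussian traceless symmetric matrices. Moreover, since $\mu\sqrt{1-\theta}>1$,

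$$\Gamma:=\sum_{j\ge1}\mu^{-j}\Big(\frac{\sqrt{\zeta_j}}{R(1-\theta)^{j/2}}+\eta\Big)$$

has expectation at most $C/R$. There is thus a constant $M\ge1$ such that, for large $N$, with probability at least $1-\delta/2$,

$$|Z|\ge\frac1{M\sqrt N},\qquad|Z|+|Z'|\le\frac M{\sqrt N},\qquad\Gamma\le\frac MR,$$

and $\frac12dR^2\le\operatorname{tr}A_i\le s_i\le2dR^2$ for $i=0,1$. We work on this event.

Let $\epsilon\in(0,1)$ be a small constant, to be chosen after $M$. Let $n$ be the largest integer with $\mu^n\le\epsilon\sqrt N$, and require $R^2\ge M^2N/\epsilon^2$. Then $\Gamma\le\epsilon/\sqrt N$. We claim that, for $j\le n$,

$$|P_j|\le\frac{2M\mu^j}{\sqrt N},\qquad\frac14\le\frac{\operatorname{tr}A_j}{dR^2(1-\theta)^{2\lfloor j/2\rfloor}}\le\frac{s_j}{dR^2(1-\theta)^{2\lfloor j/2\rfloor}}\le4.\tag{7}$$

This holds for $j=0,1$. Suppose it holds up to some $j<n$. In the following estimates, $C$ depends only on $d$ and $\theta$. We have

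$$\sum_{i\le j}\mu^{-i}\tau_i\le C\Gamma,\qquad\sum_{i\le j}\alpha_i\le CM\epsilon.$$

For small $\epsilon$, Lemma 11 gives the trace and moment bounds in (7) at time $j+1$. Variation of constants gives

$$|Q_{j+1}-L_{j+1}|\le C\sum_{i\le j}\mu^{j+1-i}\Big(\frac{M^2\mu^{2i}}N+\tau_i\Big)\le CM^2\epsilon\,\frac{\mu^{j+1}}{\sqrt N}.\tag{8}$$

This proves the first bound in (7) and completes the induction.

For $j=n-1,n$, estimate (8) implies

$$|Q_j-\mu^jZ|\le\big(CM^3\epsilon+M^2\mu^{-2j}\big)\mu^j|Z|\le\tfrac14\mu^j|Z|,$$

once $\epsilon$ is small and $N$ is large. Consequently,

$$\phi_n=\frac1d-\frac{\operatorname{tr}(Q_{n-1}Q_n)}{d^2}\le\frac1d-\frac{7\mu^{2n-1}|Z|^2}{16d^2}\le\frac1d-\omega,\qquad\omega=\frac{7\epsilon^2}{16d^2\mu^3M^2}.$$

By (7), the traces at times $n-1$ and $n$ are comparable to $R^2(1-\theta)^n$, and hence to $R^2N^{-\gamma}$. All earlier traces are at least of this order.

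Apply Proposition 3 from $(\mathbf X_{n-1},\mathbf X_n)$, with $J=1$ and $\kappa=16$. For a small enough $c$, Markov's inequality shows that its noise condition holds for $cR^2N^{-\gamma}$ further iterations, outside an event of probability $\delta/2$. This proves both bounds, since $n\le\log N/(2\log\mu)$. Finally, $R^2N^{-\gamma}\ge R^2/N\ge C$, so the cap is active throughout. ∎

### A.4 Reshuffled Splits

*Proof of Theorem 6.* Put $r_k=R(1-\theta)^k$, and rescale the particles after $k$ sweeps by setting $y=x/r_k$. In this proof, averages run over all $2N$ particles. Let $m_k$ and $\Sigma_k$ be the mean and covariance of the $y$'s, and put $M_k=\langle|y|^4\rangle^{1/4}$. Let $\Sigma$ be the covariance of $\nu$.

*Step 1: one sweep.* Let the two random halves used in the next sweep have covariances $A,B$ and means $m',m''$. Define

$$u_k=|A-\Sigma_k|+|B-\Sigma_k|+|m'-m''|+\langle z^4\rangle^{1/4}/r_k+\eta M_k.$$

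The variance of an average sampled without replacement is at most its value with replacement. Hence

$$\mathbb E[u_k\mid\text{past}]\le C\big((M_k+M_k^2)N^{-1/2}+1/r_k+\eta M_k\big).\tag{9}$$

For a nonzero $S\succeq0$, define

$$F(S)=\frac{I-\theta S/\|S\|}{1-\theta},\qquad F_1=F(S),\qquad F_2=F(F_1SF_1),$$

$$\Phi(S)=\tfrac12(F_1SF_1+F_2SF_2).$$

Let $\mathcal D$ be the region where $\frac12\|\Sigma\|\le\|\Sigma_k\|\le2\|\Sigma\|$ and $|m_k|\le1$. The map $F$ is locally Lipschitz. On $\mathcal D$ and for small $u_k$, Lemma 1 therefore gives the following, with $F_1,F_2$ evaluated at $S=\Sigma_k$:

$$\begin{aligned}\Sigma_{k+1}&=\Phi(\Sigma_k)+\tfrac14(F_1-F_2)m_km_k^\top(F_1-F_2)+O(u_k),\\m_{k+1}&=\tfrac12(F_1+F_2)m_k+O(u_k),\\M_{k+1}&\le\big(\max_i\|F_i\|+Cu_k\big)M_k+Cu_k.\end{aligned}\tag{10}$$

*Step 2: the unperturbed map converges.* Since $\theta\le1/3$, the function $\psi(t)=t(1-\theta t)^2/(1-\theta)^2$ increases on $[0,1]$. It fixes $1$, and $\psi(t)>t$ for $0<t<1$.

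An eigenvalue $t\|S\|$ of $S$ becomes $\psi(t)\|S\|$ in $F_1SF_1$. In $F_2SF_2$ it becomes

$$t\,\frac{(1-\theta\psi(t))^2}{(1-\theta)^2}\,\|S\|\in\big[t\|S\|,\ \psi(t)\|S\|\big].$$

So $\Phi$ preserves the norm and sends $t$ into $[(t+\psi(t))/2,1]$. It follows that $\Phi^k(\Sigma)\to\|\Sigma\|I$.

*Step 3: the limit is stable.* Put $p_k=|P(\Sigma_k)|$. For small $p_k$, we have $F_i=I+O(p_k)$. By the expansion in Lemma 11, the matrices $P(F_1\Sigma_kF_1)$ and $P(F_2\Sigma_kF_2)$ equal $(1-\beta)P(\Sigma_k)$ and $(1-\beta+\beta^2)P(\Sigma_k)$, up to $O(p_k^2)$. Thus, on $\mathcal D$, (10) gives

$$p_{k+1}\le(1-\beta+\tfrac12\beta^2)p_k+C(p_k^2+u_k),$$

$$|\Sigma_{k+1}-\Sigma_k|+|m_{k+1}-m_k|\le C(p_k+u_k).$$

The leading coefficient is less than one, because $0<\beta\le1$.

Suppose that the state at some time is within a small $\epsilon$ of $(\|\Sigma\|I,0)$, and that the subsequent $u_k$ sum to at most $\epsilon$. By induction, the subsequent $p_k$ sum to at most $C\epsilon$ and the state stays in $\mathcal D$. By (10), $M_k+1$ then grows by at most a bounded factor.

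By Step 2 and continuity, such a neighborhood is reached after a fixed number of sweeps, provided the initial error and the perturbations are small. During those sweeps $\|F_i\|\le1/(1-\theta)$. We conclude that there are constants $\epsilon'>0$ and $C_0$ with the following property. For any $l$, the condition

$$|\Sigma_0-\Sigma|+|m_0|+\sum_{k<l}u_k\le\epsilon'\tag{11}$$

implies that, for all $k\le l$, the state lies in $\mathcal D$ and $M_k\le C_0(M_0+1)$.

*Step 4: probabilities.* Since $\mathbb EM_0^4=\int|x|^4\,d\nu$, we can choose a constant $\bar M$ with $\mathbb P(C_0(M_0+1)>\bar M)\le\delta/2$. Let $L\ge1$ be a large constant, and let $n$ be the last index with $r_n\ge L$. Let $l$ be the smaller of $n$ and the first $k$ with $M_k>\bar M$.

The event $\{k<l\}$ is determined by the first $k$ sweeps. By (9) and the fourth moment assumption, the left side of (11) therefore has expectation at most

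$$C\big((n+1)N^{-1/2}+1/L+n\eta\big).$$

Here $n\le\log R/\log\frac1{1-\theta}$. Choose $L$ large, and then the constant in the theorem large, so that this expectation is at most $\delta\epsilon'/2$.

With probability at least $1-\delta$, both (11) and $C_0(M_0+1)\le\bar M$ now hold. On this event $M_l\le\bar M$, which forces $l=n$. Therefore

$$\langle|x|^2\rangle\le r_n^2\bar M^2\le\frac{L^2\bar M^2}{(1-\theta)^2}$$

after $n$ sweeps. Every covariance used up to that time has norm at least $cL^2$, so the cap is active when $L$ is large enough. ∎
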